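# A Short Proof of the Regret Bound of MoCoGrad, and a Correction to Its Convergence Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**MoCoGrad (Chai et al., ICDE 2024) trains several tasks together and corrects conflicting gradients with rescaled momentum. Its analysis consists of a convergence theorem and a regret bound. We prove the regret bound, with its original constants, by expanding one square and telescoping one sum. The proof assumes convex losses, bounded iterates and gradients, and non-increasing step sizes; the last condition is used tacitly in the original and cannot be dropped. Coordinatewise normalization of the momentum gives the bound with coordinatewise constants, and Euclidean normalization gives it with Euclidean constants. The convergence theorem cannot be proved as stated: it fails on three quadratics, however small the constant step size. We prove two narrower versions for fixed smooth convex losses under the same boundedness assumptions. With summable calibration weights and a step size at most the inverse smoothness constant of the total loss, the iterates converge to a minimizer. With two tasks, a constant weight and a smaller step size, the total loss converges to its minimum.**

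*Index Terms*—**multi-task learning, gradient manipulation, regret, potential functions**

## I. Introduction

In multi-task learning (MTL), the gradients of different tasks may point in opposing directions. Many methods therefore alter the gradients before adding them [2]–[4]. MoCoGrad, due to Chai et al. [1], adds to each conflicting gradient a multiple of the momentum of the task it conflicts with.

Chai et al. give two guarantees for convex losses. Their Theorem 2 says that, with a constant step size $\mu\le 1/L$, the iterates converge to an optimal point. Their Theorem 3 bounds the regret and yields the rate $O(\sqrt T)$.

This analysis has two limitations. 1) The regret proof estimates three error terms separately, leaves hypotheses unstated, and normalizes the momentum differently from the algorithm. 2) The convergence theorem is false, so no proof of it at full strength exists. Our contributions are as follows.

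- We give a short, self-contained proof of the regret bound [1, Thm. 3] for convex losses, bounded iterates and gradients, and non-increasing steps (Theorem A, **for Limitation 1**). It covers both normalizations, each with its matching constants. Section V shows that the bound fails without the step-size condition, or if the constants are mismatched.
- We refute [1, Thm. 2] with three quadratic tasks (Proposition 1, **for Limitation 2**).
- For fixed smooth convex losses with bounded iterates, we recover the conclusion of that theorem when the calibration weights are summable and $\mu\le1/L$, where $L$ is the smoothness constant of the total loss (Theorem B). For two tasks, a constant weight and a smaller step, we prove convergence of the total loss (Theorem C). Both results are narrower than the original claim.

## II. Related Work

### A. Gradient Manipulation

PCGrad [2] and GradVac [3] are the predecessors of MoCoGrad. Manipulating gradients is known to change the limit of training. Liu et al. [4] point out that such methods may end anywhere on the Pareto set, and Kurin et al. [5] describe PCGrad as a random reweighting of the losses. Proposition 1 exhibits the same effect for MoCoGrad. Hu et al. [6] give general alignment conditions for reaching Pareto stationarity.

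Fernando et al. [7] and Hsieh et al. [8] analyze other methods built on moving averages of gradients. Theorem C uses their standard idea of controlling the error of the moving average together with the loss.

### B. Online and Inexact Gradient Descent

The only earlier proof of the MoCoGrad regret bound that we know is the one in [1]. It follows Zinkevich's analysis of online gradient descent [9], and so does ours. We write the argument with a potential, in the manner of Bansal and Gupta [10]. Our potential is the diameter squared minus the squared distance to the comparator. This repackages Zinkevich's summation by parts and may well be folklore; we claim a shorter proof, not a new technique. Theorem B applies the classical argument for gradient methods with summable errors [11], [12].

## III. Analysis of the Convergence Claim

### A. Problem Formulation

At time $t$, task $k\in[K]$ has a convex differentiable loss $\mathcal L_k^{(t)}:\mathbb R^d\to\mathbb R$. Put

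$$\mathcal L^{(t)}=\sum_k\mathcal L_k^{(t)},\qquad g_k^{(t)}=\nabla\mathcal L_k^{(t)}(\theta^{(t)}),\qquad g^{(t)}=\sum_kg_k^{(t)}.$$

Partition the coordinates into blocks, and write $v_b$ for block $b$ of a vector $v$. All norms are Euclidean. Define the rescaled momentum by $N(g,m)_b=\|g_b\|\,m_b/\|m_b\|$, with value $0$ when $m_b=0$.

**Definition 1** (MoCoGrad). *Given $\mu_t>0$ and $\lambda_t>0$, the iteration is*

$$\theta^{(t+1)}=\theta^{(t)}-\mu_t\hat g^{(t)},\qquad \hat g^{(t)}=g^{(t)}+\lambda_t\sum_{j\in J_t}N\big(g_j^{(t)},m_j^{(t-1)}\big),\tag{1}$$

*where $m_j^{(t-1)}$ are the momenta and $J_t$ is a list of at most $K$ tasks, with repetitions allowed.*

This includes both versions of the method in [1].

- **Algorithm 1 of [1]** has a single block. Tasks $i,j$ conflict if $\langle g_i^{(t)},g_j^{(t)}\rangle<0$. Each task visits the others in random order, and each conflict overwrites its calibration. Hence each task contributes to $J_t$ the last conflicting task it visits, if there is one. The momenta are $m_j^{(0)}=0$ and $m_j^{(t)}=\beta_1m_j^{(t-1)}+(1-\beta_1)g_j^{(t)}$, with $\beta_1\in[0,1)$.
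- **The update analyzed in the regret proof**, [1, Eq. (19)], has one block per coordinate and $J_t=(1,\dots,K)$.

**Assumption 1** (Bounds). *The iterates lie in a compact set $\Theta$. For every block $b$, all $\theta,\theta'\in\Theta$, and all $k,t$,*

$$\|(\theta-\theta')_b\|\le D_b,\qquad \|(g_k^{(t)})_b\|\le G_b,\qquad \|(g^{(t)})_b\|\le G_b.$$

This is Assumption 1 of [1] as it is used there: Eqs. (23) and (24) of that paper need the gradient bound both for each task and for the sum. We write $D^2=\sum_bD_b^2$ and $G^2=\sum_bG_b^2$. The regret is

$$R(T)=\sum_{t=1}^T\mathcal L^{(t)}(\theta^{(t)})-\min_{\theta\in\Theta}\sum_{t=1}^T\mathcal L^{(t)}(\theta).$$

### B. A Counterexample

Theorem 2 of [1] claims that Algorithm 1 converges to an optimal point whenever the losses are convex with $L$-Lipschitz gradients, $\lambda\in(0,1]$ and $\mu\le1/L$.

**Proposition 1.** *Run Algorithm 1 from $\theta^{(1)}=0$ on*

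$$\mathcal L_1=\tfrac12(\theta-1)^2,\qquad\mathcal L_2=\tfrac12(\theta-2)^2,\qquad\mathcal L_3=\tfrac12(\theta+3)^2,$$

*with any constants $\lambda\in(0,1]$, $\beta_1\in[0,1)$ and $\mu\in(0,1/6]$. The iterates stay in $[-1,0]$ and almost surely do not converge. For every choice of the task orders, $\limsup_t\theta^{(t)}<0$, although $0$ is the unique minimizer of the total loss.*

*Proof.* The total gradient is $3\theta$ and the momenta start at zero, so $\theta^{(2)}=0$. Let $t\ge2$, and suppose the iterates up to time $t$ lie in $[-1,0]$. On this interval $g_1,g_2<0<g_3$. The momenta therefore have the same signs, and $N(g_j^{(t)},m_j^{(t-1)})=g_j^{(t)}$.

Tasks 1 and 2 are calibrated by task 3. Task 3 is calibrated by a task $j_t$, where the $j_t$ are independent and uniform on $\{1,2\}$. Thus $\hat g^{(t)}=3(1+\lambda)\theta^{(t)}+\lambda(6-j_t)$, and

$$\theta^{(t+1)}=(1-\rho)\theta^{(t)}+\rho\,p_{j_t},\qquad\rho=3\mu(1+\lambda),\qquad p_j=-\frac{\lambda(6-j)}{3(1+\lambda)}.$$

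Since $0<\rho\le1$ and $-1<p_1<p_2<0$, the next iterate lies in $[-1,0]$, which completes the induction. The recursion gives $\limsup_t\theta^{(t)}\le p_2<0$. If $\theta^{(t)}$ converged, then $p_{j_t}$ would converge, an event of probability zero. □

Assumption 1 holds in this example. So does $\mu\le1/L$, whether $L$ refers to each task ($L=1$) or to their sum ($L=3$). Since the iterates have no limit, reading "optimal" as "Pareto optimal" does not rescue the claim.

Two other readings of the algorithm also fail on these losses. If the momenta average the calibrated gradients, as in [1, Eq. (9)], the signs and the proof are unchanged for $\lambda\le1/4$. If the calibrations are accumulated rather than overwritten, then $\hat g^{(t)}=(3+4\lambda)\theta^{(t)}+3\lambda$, and for $\mu\le1/7$ the iterates converge to $-3\lambda/(3+4\lambda)\ne0$.

## IV. Methodology

### A. Preliminaries and Notations

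Rescaling cannot make the momentum longer than the gradient: $\|N(g,m)_b\|\le\|g_b\|$. Hence (1) and Assumption 1 give

$$\|(\hat g^{(t)}-g^{(t)})_b\|\le K\lambda_tG_b.\tag{2}$$

Theorems A and B use nothing else about the calibration. They hold for every momentum rule and every realization of the task orders.

### B. The Regret Bound

**Theorem A** (Convergence rate of MoCoGrad). *Let the losses be convex, let Assumption 1 hold, and let $\mu_1\ge\dots\ge\mu_T>0$. Then*

$$R(T)\le\sum_b\frac{D_b^2}{2\mu_T}+K\sum_{t=1}^T\sum_b\lambda_tG_bD_b+\sum_{t=1}^T\sum_b\frac{\mu_t}{2}(1+K\lambda_t)^2G_b^2.\tag{3}$$

*Proof.* Let $\theta^*\in\Theta$ attain the minimum in $R(T)$. Fix a block $b$, and let $x_t,g_t,\hat g_t$ be the $b$-blocks of $\theta^{(t)}-\theta^*$, $g^{(t)}$, $\hat g^{(t)}$. Put

$$h_t=D_b^2-\|x_t\|^2\in[0,D_b^2],\qquad c_t=K\lambda_tG_bD_b+\tfrac{\mu_t}2(1+K\lambda_t)^2G_b^2.$$

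Expanding the square of $x_{t+1}=x_t-\mu_t\hat g_t$ and using (2),

$$\frac{h_{t+1}-h_t}{2\mu_t}=\langle\hat g_t,x_t\rangle-\frac{\mu_t}2\|\hat g_t\|^2\ \ge\ \langle g_t,x_t\rangle-c_t.$$

Set $\mu_0=\mu_1$. Because $h_t\ge0$ and $\mu_t\le\mu_{t-1}$,

$$\sum_{t=1}^T\big(\langle g_t,x_t\rangle-c_t\big)\le\sum_{t=1}^T\Big(\frac{h_{t+1}}{2\mu_t}-\frac{h_t}{2\mu_{t-1}}\Big)\le\frac{D_b^2}{2\mu_T}.$$

Add over the blocks. By convexity, $R(T)\le\sum_t\langle g^{(t)},\theta^{(t)}-\theta^*\rangle$, and (3) follows. □

With one block per coordinate, (3) is exactly the bound [1, Eq. (17)], for the update analyzed there. (The lowercase $k$ in that formula is a misprint for $K$.)

With a single block, (3) applies to Algorithm 1. It then implies [1, Eq. (17)] with $D_i=D$ and $G_i=G$, the only constants that Assumption 1 of [1] defines, and is smaller by a factor of $d$.

**Corollary 1.** *In Theorem A, take $\mu_t=\mu/t^p$ and $\lambda_t=\lambda/t^p$ with $0<p<1$. Then*

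$$R(T)\le\frac{D^2}{2\mu}T^p+\Big(K\lambda GD+\frac\mu2(1+K\lambda)^2G^2\Big)\frac{T^{1-p}}{1-p}.$$

*In particular, $R(T)=O(\sqrt T)$ for $p=1/2$.*

*Proof.* In (3), use $\lambda_t\le\lambda$, $\sum_bG_bD_b\le GD$ and $\sum_{t\le T}t^{-p}\le T^{1-p}/(1-p)$. □

### C. Convergence with a Constant Step Size

**Assumption 2** (Fixed losses). *The convex losses $\mathcal L_k$ do not depend on $t$, and $\Theta$ contains a global minimizer of $\mathcal L=\sum_k\mathcal L_k$.*

We use the descent inequality [13, Lemma 1.2.3]: if $\nabla f$ is $L$-Lipschitz, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. Write $\Delta_t=\theta^{(t+1)}-\theta^{(t)}$ and $s_t=\|\Delta_t\|$.

**Theorem B** (Summable calibration). *Let Assumptions 1 and 2 hold, let $\nabla\mathcal L$ be $L$-Lipschitz, and let $\mu_t=\mu\le1/L$. If $\sum_t\lambda_t<\infty$, then $\theta^{(t)}$ converges to a minimizer $\theta^*$ of $\mathcal L$, and $\mathcal L_k(\theta^{(t)})\to\mathcal L_k(\theta^*)$ for every $k$.*

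*Proof.* Let $z\in\Theta$ be any minimizer, and put $x_t=\theta^{(t)}-z$. Convexity and the descent inequality, followed by (2), give

$$\begin{aligned}0\le\mathcal L(\theta^{(t+1)})-\mathcal L(z)&\le\langle g^{(t)},x_{t+1}\rangle+\frac{s_t^2}{2\mu}\\&\le\langle\hat g^{(t)},x_{t+1}\rangle+\frac{s_t^2}{2\mu}+K\lambda_tGD\\&=\frac{\|x_t\|^2-\|x_{t+1}\|^2}{2\mu}+K\lambda_tGD.\end{aligned}\tag{4}$$

Summing (4) shows that $\mathcal L(\theta^{(t)})\to\min\mathcal L$. By compactness the iterates have a cluster point $\theta^*\in\Theta$, which is therefore a minimizer. Taking $z=\theta^*$ in (4) gives, for $t\ge r$,

$$\|\theta^{(t)}-\theta^*\|^2\le\|\theta^{(r)}-\theta^*\|^2+2\mu KGD\sum_{u\ge r}\lambda_u.$$

The right side tends to zero along a subsequence of $r$, so $\theta^{(t)}\to\theta^*$. The task losses converge by continuity. □

The proof of [1, Thm. 2] considers only two tasks. Proposition 1 shows that this loses generality, because for two tasks a constant weight does work once the step is small enough. Some reduction of the step is needed. For $\mathcal L_1=\mathcal L_2=\theta^2/2$ and $\mu=1/L=1$, Algorithm 1 maps $\theta$ to $-\theta$.

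**Theorem C** (Two tasks). *Let $K=2$, let Assumptions 1 and 2 hold, and let each $\nabla\mathcal L_k$ be $L$-Lipschitz. Run Algorithm 1 with constants $\lambda\in(0,1]$ and $0<\mu<(1-\beta_1)/(6L)$. Then $\mathcal L(\theta^{(t)})\to\min\mathcal L$. If the minimizer is unique, the iterates converge to it.*

*Proof.* Write $\beta=\beta_1$ and $\delta_t=\sum_k\|g_k^{(t)}-m_k^{(t-1)}\|$. The identity $g_k^{(t+1)}-m_k^{(t)}=(g_k^{(t+1)}-g_k^{(t)})+\beta(g_k^{(t)}-m_k^{(t-1)})$ and convexity of the square give

$$\delta_{t+1}\le\beta\delta_t+2Ls_t,\qquad\delta_{t+1}^2\le\beta\delta_t^2+\frac{4L^2s_t^2}{1-\beta}.\tag{5}$$

For $m\neq0$ we have $\|N(g,m)-m\|=\big|\|g\|-\|m\|\big|\le\|g-m\|$. Hence $\|N(g,m)-g\|\le2\|g-m\|$, which also holds for $m=0$. Either both tasks are calibrated or neither is, so

$$\hat g^{(t)}=a_t(g^{(t)}+w_t),\qquad a_t\in\{1,1+\lambda\},\qquad\|w_t\|\le\frac{2\lambda}{1+\lambda}\delta_t\le\delta_t.$$

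Thus $g^{(t)}=-\Delta_t/(\mu a_t)-w_t$. Since $a_t\le2$ and $\nabla\mathcal L$ is $2L$-Lipschitz,

$$\mathcal L(\theta^{(t+1)})-\mathcal L(\theta^{(t)})\le-\frac{s_t^2}{2\mu}+\delta_ts_t+Ls_t^2.$$

Put $V_t=\mathcal L(\theta^{(t)})+\delta_t^2/(4L)$. Using (5) and $\delta_ts_t\le\frac{1-\beta}{4L}\delta_t^2+\frac L{1-\beta}s_t^2$, we obtain

$$V_{t+1}-V_t\le-\Big(\frac1{2\mu}-\frac{3L}{1-\beta}\Big)s_t^2.$$

The bracket is positive and $V_t\ge\min\mathcal L$, so $s_t\to0$. Then $\delta_t\to0$ by (5), and $\|g^{(t)}\|\le s_t/\mu+\delta_t\to0$. By convexity, $\mathcal L(\theta^{(t)})-\min\mathcal L\le D\|g^{(t)}\|\to0$. Every cluster point is therefore a minimizer, and compactness gives the last claim. □

## V. Analysis

We check that the two qualifications attached to Theorem A are forced.

### A. Effect of the Step-Size Schedule

The statement of [1, Thm. 3] asks only for $\mu_t>0$, but Eq. (22) in its proof needs non-increasing steps. Without them the bound is false.

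Run Algorithm 1 with $K=2$, $\mathcal L_1=\mathcal L_2=\theta/2$, $\Theta=[0,1]$ and $\theta^{(1)}=1$, so that $D=G=1$. For $T\ge2$, let $\lambda_t=T^{-2}$ for all $t$, let $\mu_t=T^{-2}$ for $t<T$, and let $\mu_T=1/2$. No conflict occurs, and $\theta^{(1)},\dots,\theta^{(T+1)}\in\Theta$. Since $\theta^{(t)}\ge1-1/T$ for $t\le T$, we have $R(T)\ge T-1$. The right side of (3), however, stays bounded as $T\to\infty$.

### B. Effect of the Normalization

The Euclidean normalization of Algorithm 1 cannot be combined with separate constants for each coordinate. Take $K=d=2$, $\beta_1=0$, $\lambda_t=1/10$ and $\mu_t=\mu=10^{-3}$. Let $\Theta=\{0\}\times[0,1]$ and $\theta^{(1)}=(0,1-2\mu)$. Use the linear losses $\langle g_k^{(t)},\theta\rangle$, where

$$g_1^{(t)}=g_2^{(t)}=(0,-1)\quad(t\text{ odd}),\qquad g_1^{(t)}=(\sqrt{96},2),\ \ g_2^{(t)}=(-\sqrt{96},2)\quad(t\text{ even}).$$

At odd times there is no conflict, and $\hat g^{(t)}=(0,-2)$. At even times the tasks conflict and both rescaled momenta equal $(0,-10)$, so $\hat g^{(t)}=(0,2)$. The iterates alternate between $(0,1-2\mu)$ and $(0,1)$. Against $\theta^*=0$, each pair of steps costs $2+4\mu$, so $R(T)>T$ for even $T$.

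The coordinatewise constants are $D_1=0$, $D_2=1$, $G_1^2=96$ and $G_2=4$. With them, the right side of (3) equals $500+0.88064\,T$, which is less than $T$ at $T=10^4$.

## VI. Conclusions

For convex losses, bounded iterates and gradients, and non-increasing steps, the regret bound of MoCoGrad follows from one expansion and one telescoping sum. The proof needs no smoothness, no property of the momentum, and no separate estimate of three error sums.

The convergence theorem of [1] is false as stated, and Theorems B and C replace it under additional restrictions. We have not determined whether the iterates in Theorem C converge when the minimizer is not unique.

## References

[1] H. Chai, Z. Liu, Y. Tong, Z. Yao, B. Fang, and Q. Liao, "Towards task-conflicts momentum-calibrated approach for multi-task learning," in *ICDE*, 2024.

[2] T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn, "Gradient surgery for multi-task learning," in *NeurIPS*, 2020.

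[3] Z. Wang, Y. Tsvetkov, O. Firat, and Y. Cao, "Gradient vaccine: Investigating and improving multi-task optimization in massively multilingual models," in *ICLR*, 2021.

[4] B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu, "Conflict-averse gradient descent for multi-task learning," in *NeurIPS*, 2021.

[5] V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar, "In defense of the unitary scalarization for deep multi-task learning," in *NeurIPS*, 2022.

[6] Z. Hu, K. Ho, and Y. Yu, "A unified framework for gradient aggregation in multi-objective optimization," arXiv:2605.30452, 2026.

[7] H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen, "Mitigating gradient bias in multi-objective learning: A provably convergent approach," in *ICLR*, 2023.

[8] Y.-G. Hsieh, J. Thornton, E. Ndiaye, M. Klein, M. Cuturi, and P. Ablin, "Careful with that scalpel: Improving gradient surgery with an EMA," in *ICML*, 2024.

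[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[10] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581, 2017.

[11] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.

[12] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *NeurIPS*, 2011.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
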